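# Trading Negative for Positive Examples: Exact Sample-Compression Budgets for Half-Spaces, Balls and the Set Covering Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss bounds of Hussain et al. (2007) charge separately for the $d_p$ positive and the $d_n$ negative examples of a compression set. We ask which budgets $(d_p,d_n)$ a compression scheme can guarantee. We answer exactly for conjunctions of $s$ half-spaces, balls or data-dependent balls in $\mathbb R^n$, $n\ge2$. Let $a$ be the larger budget and $b$ the smaller. For half-spaces, a scheme with finitely many messages exists if and only if $a+2b\ge s(2n-1)$. For the data-dependent balls of the set covering machine, the condition is $a+(2n-1)b\ge 2sn$. We also determine the cost of every insufficient budget. On inputs with $L$-bit coordinates, each missing example multiplies the optimal number of messages by $\Theta(L)$, until a second exact threshold at which this number jumps to $2^{\Theta(L)}$. The lower bounds hold for arbitrary reconstruction functions.

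**Keywords:** sample compression, set covering machines, imbalanced data, lower bounds

## 1. Introduction

A classifier that can be rebuilt from a few training examples and a short message generalizes well (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). The *set covering machine* (SCM) of Marchand and Shawe-Taylor (2002) is designed around this principle. It outputs a conjunction of balls, each described by two training examples.

Hussain et al. (2007) refined the principle for imbalanced data by bounding the error on each class separately. Suppose that the training set has $m_p$ positive and $m_n$ negative examples, and that $d_p$ and $d_n$ of them are kept. For a consistent classifier, their bound on the error over the positive class has leading term

$$\frac{1}{m_p-d_p}\left[\ln\binom{m_p}{d_p}+\ln\binom{m_n}{d_n}\right].$$

The two kinds of examples thus have different prices. If even one negative example is kept, the guarantee for a rare positive class deteriorates as negative data are added. The SCM has no say in the matter, since a ball centered on a negative example requires that example. This raises a question. *Can examples of one class replace examples of the other in a compression set, and at what rate?*

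Work on compression schemes has concentrated on the total size. This is so for geometric classes (Floyd and Warmuth, 1995; Ben-David and Litman, 1998) and for general VC classes (Moran and Yehudayoff, 2016; Cai et al., 2026). Learning from positive examples (Ben-David et al., 2026; Hanneke et al., 2026) is a different problem, because there the learner receives no negative sample.

The closest results come from computational geometry. In the space of parameters, the half-spaces that contain the positive examples form a cell of a hyperplane arrangement. Any subcell that contains the target yields a consistent classifier. Braverman et al. (2019) used this idea, with a triangulation, to construct containers for half-spaces. It also has model-theoretic counterparts (Livni and Simon, 2013; Chernikov et al., 2016). In the vertical decomposition of Chazelle et al. (1991), a subcell in dimension $q$ is defined by $2q$ hyperplanes (Ezra et al., 2017). Translated into our setting, this gives schemes that keep $2n$ positive examples per half-space and $2n+2$ per ball. We know of no earlier treatment of mixed budgets and of no matching lower bound.

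In this paper we determine all achievable budgets. For half-spaces and arbitrary balls, an example of the more tightly rationed class is worth exactly two of the other. For the SCM it is worth exactly $2n-1$. We further determine how the number of messages must grow with the precision of the inputs when the budget falls short. As a by-product, the $2q$ defining hyperplanes of vertical decomposition are shown to be optimal among all decomposition rules.

Section 2 gives the definitions and the main theorem. Its lower bounds are proved in Section 3 and its upper bounds in Section 4.

## 2. Preliminary Definitions

Fix $n\ge2$ and $s\ge1$. The input space $X$ is either $\mathbb R^n$ or the grid $X_L=\{-2^L,\dots,2^L\}^n$. A *sample* $S$ is a finite set of examples $(\mathbf x,y)\in X\times\{0,1\}$ with distinct inputs. Its positive and negative parts are $S_{\mathcal P}$ and $S_{\mathcal N}$.

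A *half-space* feature is the indicator of an affine half-space. A *ball* feature takes one value on $\{\mathbf x:\|\mathbf x-\mathbf c\|<\rho\}$ and the other value elsewhere. A ball is *data-dependent* for $S$ if its center is the input of an example of $S$ and its inside value is the label of that example.

We consider three families of samples: those consistent with a conjunction of $s$ half-spaces, of $s$ balls, or of $s$ data-dependent balls. Hussain et al. (2007) also require each radius to be the distance to a training example. This does not affect our results. Our schemes allow any radius, and every ball in our lower bounds can be enlarged until its boundary reaches an example.

**Definition 1** *A* scheme with budget $(d_p,d_n)$ *for a family of samples consists of a message set $\mathcal M$ and a reconstruction function $\Phi$ with the following property. Every sample $S$ of the family has a subset $\Lambda$, with $|\Lambda_{\mathcal P}|\le d_p$ and $|\Lambda_{\mathcal N}|\le d_n$, and a message $\sigma\in\mathcal M$, such that the classifier $\Phi(\Lambda,\sigma):X\to\{0,1\}$ is consistent with $S$. We write $M_L(d_p,d_n)$ for the least possible $|\mathcal M|$ when $X=X_L$.*

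The reconstructed classifier may have any form. Put $a=\max(d_p,d_n)$ and $b=\min(d_p,d_n)$, and define two deficits as follows.

| Features | $\kappa$ | $\Delta$ |
|---|---|---|
| half-spaces | $s(2n-1)-a-2b$ | $sn-a-b$ |
| balls | $2sn-a-2b$ | $s(n+1)-a-b$ |
| data-dependent balls | $2sn-a-(2n-1)b$ | $s(n+1)-a-nb$ |

**Theorem 2** *For each of the three families, with $n,s,d_p,d_n$ fixed and $L\to\infty$,*

$$M_L(d_p,d_n)=\begin{cases}\Theta(1)&\text{if }\Delta\le0\text{ and }\kappa\le0,\\ \Theta(L^{\kappa})&\text{if }\Delta\le0\text{ and }\kappa>0,\\ 2^{\Theta(L)}&\text{if }\Delta>0.\end{cases}$$

*On $\mathbb R^n$, a scheme with a finite message set exists if and only if $\Delta\le0$ and $\kappa\le0$. In that case messages of $O(sn\log(sn))$ bits suffice, with an absolute implied constant.*

For half-spaces, $\kappa\le0$ implies $\Delta\le0$, because $a+b\ge\frac23(a+2b)$. The same implication holds for data-dependent balls: both deficits are nonpositive if $b\ge s$, and otherwise $\Delta=\kappa-(n-1)(s-b)$. This gives the conditions stated in the abstract.

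To treat half-spaces and balls together, we put

$$\tau\overset{\text{def}}{=}\begin{cases}1&\text{for half-spaces},\\2&\text{for balls},\end{cases}\qquad D\overset{\text{def}}{=}n-1+\tau .$$

Thus $D$ is the number of parameters of one feature, and the first two rows of the table read

$$\kappa=s(2D-\tau)-a-2b,\qquad \Delta=sD-a-b. \tag{1}$$

Unless stated otherwise, implied constants may depend on $n$, $s$ and the budget.

## 3. Insufficient Budgets

Counting the labelings of a fixed set of inputs will give the threshold $\Delta$. It cannot give $\kappa$, which lies beyond the number of parameters. For that we need samples with gaps at many scales, and a way of counting that prices the two labels differently.

Let $\mathcal G$ be a finite nonempty set of samples. For a set $\Lambda$ of examples, let $c(\Lambda)$ be the largest number of samples of $\mathcal G$ that contain $\Lambda$ and are all consistent with one classifier. Given $\lambda,\mu\in(0,1]$, the *weight* of $\Lambda$ is $\lambda^{|\Lambda_{\mathcal P}|}\mu^{|\Lambda_{\mathcal N}|}$. Define

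$$Z_{\mathcal G}(\lambda,\mu)\overset{\text{def}}{=}\frac1{|\mathcal G|}\sum_\Lambda c(\Lambda)\,\lambda^{|\Lambda_{\mathcal P}|}\mu^{|\Lambda_{\mathcal N}|}.$$

If $\mathcal G$ and $\mathcal G'$ use disjoint sets of inputs, their *product* consists of all unions $S\cup S'$ with $S\in\mathcal G$ and $S'\in\mathcal G'$.

**Lemma 3**

1. *A scheme for $\mathcal G$ with budget $(d_p,d_n)$ has $|\mathcal M|\ge\lambda^{d_p}\mu^{d_n}/Z_{\mathcal G}(\lambda,\mu)$.*
2. *The value of $Z$ for a product is at most $Z_{\mathcal G}Z_{\mathcal G'}$.*
3. *Any collection of sets $\Lambda$ contributes to $Z_{\mathcal G}$ at most the maximum, over $S\in\mathcal G$, of the total weight of its members contained in $S$.*

**Proof** A pair $(\Lambda,\sigma)$ serves at most $c(\Lambda)$ samples. Hence $|\mathcal G|\le|\mathcal M|\sum c(\Lambda)$, where the sum runs over the sets within the budget. Each of these has weight at least $\lambda^{d_p}\mu^{d_n}$, which proves part 1. Part 2 follows from $c(\Lambda\cup\Lambda')\le c(\Lambda)c(\Lambda')$, with each $c$ taken in the appropriate family. For part 3, bound $c(\Lambda)$ by the number of samples containing $\Lambda$ and exchange the order of summation. ■

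Our hard samples are built from thresholds. A *track* is a set of $R$ inputs indexed by $u\in\{0,\dots,R-1\}$. Given a threshold $t\in\{0,\dots,R\}$, a *lower* track is positive exactly where $u<t$, and an *upper* track is positive exactly where $u\ge t$. A *single* is one lower track. A *pair* is a lower and an upper track that share their threshold. We say that two samples *conflict* if they give some input opposite labels.

**Lemma 4** *Let $K\ge2$ and $R=2K3^K$. There are families $\mathcal G_1$ on a single and $\mathcal G_2$ on a pair, each sample of which is consistent with some threshold, such that*

$$Z_{\mathcal G_1}(K^{-1},K^{-2})=O(K^{-1}),\qquad Z_{\mathcal G_2}(K^{-1},K^{-2})=O(K^{-2}).$$

*In each sample, the weights of the individual examples sum to at most $5/K$.*

**Proof** For each $t\in\{1,\dots,K\}$, the family $\mathcal G_1$ contains the sample with positive example $t-1$ and negative examples $t,\dots,K$. Any two of these samples conflict, so the empty set contributes $1/K$. The example weights sum to at most $2/K$. By Lemma 3, the nonempty sets therefore contribute at most $\exp(2/K)-1$.

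The family $\mathcal G_2$ has one sample for each $\alpha\in\{0,\dots,K3^K-1\}$ and $k\in\{1,\dots,K\}$. With $\beta=\alpha+3^k$, this sample is as follows.

| Track | Positive | Negative |
|---|---|---|
| lower | $\alpha$ | $\beta-3^j$ for $1\le j<k$, and $\alpha+i3^K$ for $1\le i<K$ |
| upper | $\beta$ | $\alpha+3^j$ for $1\le j<k$ |

It is consistent with $t=\alpha+2\cdot3^{k-1}$. It has two positive and fewer than $3K$ negative examples, so its example weights sum to at most $5/K$. Also $|\mathcal G_2|=K^23^K=KR/2$.

Two samples with the same $\alpha$ and with $k<k'$ conflict at $\alpha+3^k$ on the upper track. Two samples with the same $\beta$ and with $k<k'$ conflict at $\beta-3^k$ on the lower track. Two samples with $\alpha<\alpha'$ and $\alpha\equiv\alpha'\pmod{3^K}$ conflict at $\alpha'$ on the lower track. We now bound the contributions to $Z_{\mathcal G_2}$.

- A classifier is consistent with at most one sample for each residue of $\alpha$ modulo $3^K$. So $c(\emptyset)\le3^K$, and the empty set contributes at most $K^{-2}$.
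- One positive example determines $\alpha$ or $\beta$, so it has $c\le1$. There are at most $2R$ such examples, and they contribute at most $4K^{-2}$.
- One negative example leaves at most $2K$ alternatives, each of which determines $\alpha$ or $\beta$. So it has $c\le2K$, and these examples contribute at most $8K^{-2}$.
- By Lemma 3, sets of two or more examples contribute at most $\exp(5/K)-1-5/K=O(K^{-2})$. ■

Informally, a single costs one positive example, while a pair costs two positive examples or one negative example. We next show that each feature contains $\tau$ singles and $n-1$ pairs. Note that the substitution

$$u\mapsto R-1-u,\qquad t\mapsto R-t \tag{2}$$

exchanges the conditions $u<t$ and $u\ge t$. Singles and pairs therefore remain singles and pairs when the labels are exchanged.

**Lemma 5** *Let $R$ be sufficiently large and $2^L\ge3R^7$. For half-spaces and for balls, $X_L$ contains $s$ blocks, each made of $n-1$ pairs and $\tau$ singles, with all tracks disjoint. For every choice of the $sD$ thresholds, the resulting labeling is consistent with a conjunction that has one feature per block.*

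*For balls, we may also prescribe a label $y$ and require the following. Every ball has inside value $y$, and its center is a point of $X_L$ to which the conjunction assigns $y$. The center depends only on the first $n$ of the $n+1$ thresholds of its block. No center lies on a track, and no two blocks share a possible center.*

**Proof** We work in $\mathbb R^n$ and round at the end. Take distinct unit vectors $\mathbf z_1,\dots,\mathbf z_s$. Let $h_l$ be the feature whose positive region is

$$\langle\mathbf z_l,\mathbf x\rangle<1,\qquad \|\mathbf x+\mathbf z_l/3\|<4/3,\qquad\text{or}\qquad\|\mathbf x-2\mathbf z_l\|\ge1,$$

for half-spaces, balls with $y=1$, and balls with $y=0$, respectively. In each case $\mathbf z_l$ is on the boundary, and the rest of the closed unit ball is in the interior of the positive region.

Choose small disjoint closed neighborhoods $U_l$ of the $\mathbf z_l$, away from the centers, such that $U_l$ is interior to the positive region of every other feature. After any sufficiently small perturbation of the features, the conjunction still agrees with the $l$th feature on $U_l$ and assigns $y$ to all centers. It is thus enough to build one block, in $U=U_l$, from small perturbations of $h_l$. Write $\mathbf z=\mathbf z_l$.

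We describe a perturbed feature by where its boundary crosses certain lines.

For a half-space, take a basis $\mathbf e_1,\dots,\mathbf e_{n-1}$ of $\mathbf z^\perp$ with each $\mathbf z\pm\mathbf e_i$ in the interior of $U$. Line $(i,\pm)$ consists of the points $\mathbf z\pm\mathbf e_i+\xi\mathbf z$, and line $(n,+)$ of the points $\mathbf z+\xi\mathbf z$. Any crossing coordinates that satisfy $\xi_i^++\xi_i^-=2\xi_n^+$ for all $i<n$ are attained by a hyperplane.

For a ball, take an interior point $\mathbf o$ and linearly independent unit vectors $\mathbf e_1,\dots,\mathbf e_n$ whose chords through $\mathbf o$ lie in the interior of $U$. Such chords exist: take $\mathbf o$ near $\mathbf z$ and all directions near a tangent direction. With $\mathbf o$ as origin, the sphere $\|\mathbf x\|^2-2\langle\mathbf c,\mathbf x\rangle=\varpi$ has chord endpoints $\pm r_i^\pm\mathbf e_i$, where

$$r_i^+r_i^-=\varpi,\qquad r_i^+-r_i^-=2\langle\mathbf c,\mathbf e_i\rangle .$$

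Conversely, positive lengths with a common product determine $\varpi$ and $\mathbf c$ smoothly. Using the lengths of the unperturbed ball, let line $(i,\pm)$ consist of the points $\pm r_i^\pm\exp(\xi)\mathbf e_i$. Any crossing coordinates for which $\xi_i^++\xi_i^-$ is independent of $i$ are then attained by a sphere.

In both cases, a point of a line is inside the half-space or ball exactly when its coordinate $\xi$ is below the crossing coordinate.

Let $\eta=R^{-2}$ and $t_1,\dots,t_D\in\{0,\dots,R\}$. Set $\xi_i^+=\eta t_i$ for $i<n$ and $\xi_n^+=\eta^2t_n$. For a ball, also set $\xi_n^-=0$. The linear relations determine the remaining coordinates. For a ball, now keep the center fixed and enlarge the radius until $\xi_n^-=\eta^3t_{n+1}$. The crossings are transversal, so this moves each coordinate by $O(\eta^3R)=o(\eta^2)$. Uniformly in the thresholds, we obtain

$$\xi_i^\pm=\pm\eta\,(t_i+o(1))\quad(i<n),\qquad \xi_n^+=\eta^2(t_n+o(1)),\qquad \xi_n^-=\eta^3t_{n+1},$$

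where the last equation concerns balls only. In particular, the perturbations tend to zero as $R$ grows.

On these lines, place point $u$ at coordinate $\pm\eta(u+\frac12)$, $\eta^2(u+\frac12)$ and $\eta^3(u+\frac12)$, respectively. On line $(i,-)$ with $i<n$, the point is inside exactly when $u\ge t_i$. On every other line it is inside exactly when $u$ is below the corresponding threshold. This gives $n-1$ pairs and $\tau$ singles, after substitution (2) if the inside is negative.

All track points are at distance $\Omega(R^{-6})$ from one another and from the boundaries. Rounding the points and centers to $R^{-7}\mathbb Z^n$ therefore changes no label. Scaling by $R^7$ puts them in $X_L$. ■

**Proof of the lower bounds in Theorem 2** We assume $(d_p,d_n)=(a,b)$ and use Lemma 5 with $y=0$. In the opposite case, take $y=1$, apply substitution (2), and exchange the labels throughout.

*The bound $\Omega(L^\kappa)$.* Let $K$ be the largest integer for which $R=2K3^K$ satisfies $3R^7\le2^L$. Then $K=\Theta(L)$. Put $\mathcal G_1$ on every single and $\mathcal G_2$ on every pair, and take the product. By Lemmas 3 and 4,

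$$Z(K^{-1},K^{-2})=O\big(K^{-s(2(n-1)+\tau)}\big)=O\big(K^{-s(2D-\tau)}\big).$$

Hence $M_L=\Omega(K^{s(2D-\tau)-a-2b})$ for half-spaces and balls.

For data-dependent balls, the samples must contain the centers. We use $\lambda=K^{-1}$ and $\mu=K^{-(2n-1)}\le K^{-2}$. In one block, let $\mathcal G$ be the product of the families on the $n-1$ pairs and on the first single. For each sample of $\mathcal G$, fix consistent thresholds and add the resulting center as a negative example. Call the new family $\mathcal G^*$.

Sets without a center contribute at most $Z_{\mathcal G}(K^{-1},K^{-2})=O(K^{-(2n-1)})$ to $Z_{\mathcal G^*}(\lambda,\mu)$. By Lemma 3, sets with a center contribute at most $\mu\exp(5n/K)$, which is of the same order. Multiplying by the family on the last single gives $Z=O(K^{-2n})$ for each block. The product over all blocks consists of samples consistent with $s$ data-dependent balls. Hence $M_L=\Omega(K^{2sn-a-(2n-1)b})$.

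*The bound $2^{\Omega(L)}$.* Let $R$ be the largest integer with $3R^7\le2^L$. Take the family of all $(R+1)^{sD}$ threshold labelings of the complete tracks. Any two of them conflict, so $c\le1$. There are $O(R)$ track points, and so

$$Z(R^{-1},R^{-1})\le R^{-sD}(1+2/R)^{O(R)}=O(R^{-sD}).$$

For data-dependent balls, add the centers to each sample and use $\mu=R^{-n}$. There are at most $s(R+1)^n$ possible centers. They multiply the bound by at most $(1+R^{-n})^{s(R+1)^n}=O(1)$. In all three cases, Lemma 3 gives $M_L=\Omega(R^{\Delta})$, which is $2^{\Omega(L)}$ when $\Delta>0$.

Finally, a scheme on $\mathbb R^n$ restricts to a scheme on every $X_L$. Its message set cannot be finite if either deficit is positive. ■

**Remark 6** *Suppose that a rule covers every cell of every hyperplane arrangement in $\mathbb R^q$ by subcells, each specified by at most $a$ of the hyperplanes and one of boundedly many indices. Then $a\ge2q$, so vertical decomposition is optimal in this respect.*

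*Indeed, take $q$ pairs and regard their thresholds as a point $\mathbf t\in\mathbb R^q$. A track point is positive on a half-space $t_i>u+\frac12$ or $t_i<u+\frac12$. Given a sample, take a subcell containing $\mathbf t$ in the arrangement of its positive examples. Accept the track points whose half-spaces contain this subcell. This is a scheme with budget $(a,0)$ and boundedly many messages, whereas Lemmas 3 and 4 require $\Omega(K^{2q-a})$ messages for every $K$.*

## 4. Sample-Compression Schemes for Imbalanced Budgets

Our schemes remove the parameters of a feature one at a time. A parameter can be removed in three ways: with one example whose label we do not control, with two examples of a label we choose, or with one example of a chosen label and an integer of size $O(L)$. The first way will turn out to allow a choice of label $\tau$ times.

We describe a compression set as a list of examples, possibly with blanks and repetitions. The message records the list by pointing into the lexicographically ordered set $\Lambda$. We say that a sample can be *recovered* from some data if a fixed rule turns these data into a consistent classifier.

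The first lemma provides the two ways that use a chosen label. Its first phase is the recursion of vertical decomposition (Ezra et al., 2017). Its second phase uses a basis of maximum volume, also known as a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma 7** *Suppose that an affine function $\ell_{\mathbf x}$ on $\mathbb R^q$ is known to the reconstruction function for each input $\mathbf x$. Let $T$ be a sample for which some $\omega^*$ satisfies $\ell_{\mathbf x}(\omega^*)\ge0$ on $T_{\mathcal P}$ and $\ell_{\mathbf x}(\omega^*)<0$ on $T_{\mathcal N}$. Then $T$ can be recovered from a list of $2q$ entries, each a positive example or a blank.*

*If all coefficients are integers of $O(L)$ bits, then for every $0\le k\le q$, it can be recovered from $2q-k$ such entries and $k$ integers of absolute value $O(L)$.*

**Proof** We first eliminate one variable with two entries. Let $c_{\mathbf x}$ be the coefficient of the last variable in $\ell_{\mathbf x}$. Inputs with $c_{\mathbf x}=0$ keep their functions. The other inputs form two groups, according to the sign of $c_{\mathbf x}$.

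In each group, list a positive example $\mathbf p$ that minimizes $\ell_{\mathbf p}(\omega^*)/|c_{\mathbf p}|$. Replace the functions of that group by

$$\ell'_{\mathbf x}=|c_{\mathbf p}|\,\ell_{\mathbf x}-|c_{\mathbf x}|\,\ell_{\mathbf p}.$$

These do not involve the last variable. At $\omega^*$ they are nonnegative on positive examples, by the choice of $\mathbf p$. They are negative on negative examples, because $\ell_{\mathbf p}(\omega^*)\ge0$. If the group has no positive example, list a blank and put $\ell'_{\mathbf x}=-1$.

The hypotheses now hold in dimension $q-1$. After $q$ steps the functions are constants, and their signs give the labels. This settles the case $k=0$.

For $k\ge1$, stop after $q-k$ steps. The coefficients are still integers of $O(L)$ bits. We may then replace $\omega^*$ by a rational solution whose numerators and common denominator have $O(L)$ bits. To see this, homogenize the system with a variable $\omega_0\ge1$, replace "$<0$" by "$\le-1$", and apply Cramer's rule on a minimal face of the resulting polyhedron.

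Consequently there is a number $H=2^{O(L)}$, fixed in advance, such that $\ell_{\mathbf x}(\omega^*)\le-1/H$ on $T_{\mathcal N}$ and $\ell_{\mathbf x}(\omega^*)\le H$ on $T_{\mathcal P}$. Add $1/(2H)$ to every function. Negative examples still have negative values, and each positive example has a value $v_{\mathbf x}=\ell_{\mathbf x}(\omega^*)$ in $[1/(2H),2H]$.

Consider the vectors $\mathbf g_{\mathbf x}=\nabla\ell_{\mathbf x}/v_{\mathbf x}$ of the positive examples. List positive examples $\mathbf p_1,\dots,\mathbf p_j$, with $j\le k$, whose vectors form a basis of maximum volume for the span. By Cramer's rule, every $\mathbf g_{\mathbf x}$ is a combination of this basis with coefficients in $[-1,1]$. Put $\gamma=1+1/k$, and record the integers $N_i=\lfloor\log_\gamma v_{\mathbf p_i}\rfloor$, which have absolute value $O(L)$.

The reconstruction function forms the set

$$W=\{\omega:\ \gamma^{N_i}\le\ell_{\mathbf p_i}(\omega)\le\gamma^{N_i+1}\text{ for }1\le i\le j\}$$

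and accepts $\mathbf x$ if $\ell_{\mathbf x}\ge0$ throughout $W$. Since $\omega^*\in W$, all negative examples are rejected. For $\omega\in W$ we have $|\langle\mathbf g_{\mathbf p_i},\omega-\omega^*\rangle|=|\ell_{\mathbf p_i}(\omega)/v_{\mathbf p_i}-1|\le1/k$. Every positive example therefore satisfies

$$\ell_{\mathbf x}(\omega)/v_{\mathbf x}=1+\langle\mathbf g_{\mathbf x},\omega-\omega^*\rangle\ge1-j/k\ge0,$$

and is accepted. ■

We now turn to the first way of removing a parameter. Let $\mathbf v(\mathbf x)\in\mathbb R^{D+1}$ be $(1,\mathbf x)$ for half-spaces and $(1,\mathbf x,\|\mathbf x\|^2)$ for balls. The *signed vector* of an example is $\mathbf v(\mathbf x)$ if the example is positive and $-\mathbf v(\mathbf x)$ otherwise.

Let $T$ be a sample consistent with one feature. After a small change in the constant term of that feature, we obtain a linear functional that is strictly positive on all signed vectors of $T$. These vectors therefore generate a pointed polyhedral cone $C$, of some dimension $r\le D+1$.

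**Definition 8** *For a sequence $z_1,\dots,z_j$ of examples of $T$, let $V_i$ be the span of the first $i$ signed vectors. The sequence is a* chain *if, for each $i\le j$, the set $F_i=C\cap V_i$ is a face of $C$ of dimension $i$. A chain is* complete *if $j=r$. A* head *consists of the first $\min(r,D)$ entries of a complete chain.*

Complete chains are obtained by choosing a flag of faces $\{0\}=F_0\subset\dots\subset F_r=C$ and, for each $i$, any example whose signed vector is in $F_i\setminus F_{i-1}$. In particular, every chain extends to a complete one.

**Lemma 9** *Given a chain of length $j\le D$, put $q=D-j$. Then $T$ can be recovered from the chain, one of $2(D+1)$ symbols, and at most $2q$ further positive examples. On $X_L$, any $k\le q$ of these further examples can be traded for $k$ integers of absolute value $O(L)$. If the chain is a head, no further examples or integers are needed. The same statements hold with negative examples in place of positive ones.*

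**Proof** Suppose first that $\mathbf v(\mathbf x)\in V_i\setminus V_{i-1}$ for some $i\le j$. Accept $\mathbf x$ if, within $V_i$, the vector $\mathbf v(\mathbf x)$ lies on the same side of $V_{i-1}$ as the signed vector of $z_i$. This is correct on $T$, because $F_{i-1}$ is a facet of $F_i$.

If the chain is complete, this rule covers all of $T$. Otherwise, some $\mathbf w\in V_j^\perp$ is strictly positive on $C\setminus F_j$. The sign of $\langle\mathbf w,\mathbf v(\mathbf x)\rangle$ then gives the label of every remaining example.

Compute a basis of the $(q+1)$-dimensional space $V_j^\perp$ from the chain by a fixed rule. On $X_L$ it can be taken integral, with entries of $O(L)$ bits. Scale $\mathbf w$ by a positive number so that one of its coordinates in this basis is $\pm1$. The symbol names that coordinate and its sign. Now $\langle\mathbf w,\mathbf v(\mathbf x)\rangle$ is a known affine function of the other $q$ coordinates, and Lemma 7 applies.

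A head is either complete or has $q=0$, so it needs nothing further. Exchanging the labels proves the last statement. ■

The next lemma gives us control over the labels in a head. We use the standard fact that any two flags of a convex polytope, and hence of a pointed polyhedral cone, are joined by a sequence of flags in which one face changes at each step (McMullen and Schulte, 2002).

**Lemma 10**

1. *Some head begins with $\min(\tau,|T_{\mathcal P}|)$ positive examples, and some head begins with $\min(\tau,|T_{\mathcal N}|)$ negative examples.*
2. *Any two heads are joined by a sequence of heads in which the number of negative entries changes by at most one at each step.*

**Proof** For part 1, it suffices by symmetry to treat positive examples. Suppose that we have a chain of $j<\tau$ positive examples and that $T$ has another positive example. If $j=0$, let $\psi(\mathbf x)=1$. If $j=1$, which occurs only for balls, let $\psi(\mathbf x)$ be the squared distance from $\mathbf x$ to the input of $z_1$. In both cases $\psi(\mathbf x)=\langle\mathbf w',\mathbf v(\mathbf x)\rangle$ for some $\mathbf w'$. Moreover, $\psi$ vanishes on the chain and is strictly positive at every other input. In particular, no other example has its signed vector in $V_j$.

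Let $\mathbf w$ vanish on $F_j$ and be strictly positive on $C\setminus F_j$. As $\theta$ increases from zero, the functional $\mathbf w-\theta\mathbf w'$ increases on the signed vectors of negative examples. It decreases strictly on those of positive examples outside the chain. At the first $\theta$ for which one of the latter values is zero, the functional defines a face $G\supsetneq F_j$ that contains the signed vector of no negative example.

Choose a face of $G$ of dimension $j+1$ containing $F_j$. Any example whose signed vector is in this face but not in $F_j$ is positive and extends the chain. Repeating this step and then completing the chain proves part 1.

For part 2, complete chains with the same flag are joined by replacing one entry at a time. Suppose next that two flags differ only in having $F_i$ or $F_i'$ in position $i$. Choose $z$ with signed vector in $F_i\setminus F_{i-1}$, and $z'$ with signed vector in $F_i'\setminus F_{i-1}$. Both vectors lie in $F_{i+1}$, and $F_i\cap F_i'=F_{i-1}$. So the first flag has a chain with $z,z'$ in positions $i,i+1$, and swapping these entries gives a chain for the second flag.

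Thus replacements and adjacent swaps connect all complete chains. Each such move exchanges at most one member of the head. ■

**Proof of the upper bounds in Theorem 2** By Sauer's lemma, the conjunctions have $2^{O(L)}$ distinct restrictions to $X_L$. A message can name one of them, so $M_L\le2^{O(L)}$ for every budget. Assume from now on that $\Delta\le0$, and put $\kappa^+=\max(\kappa,0)$.

Let $S$ be consistent with $h_1\wedge\dots\wedge h_s$. Let $T_l$ consist of $S_{\mathcal P}$ and the negative examples rejected by $h_l$. If $f_l$ is consistent with $T_l$ for each $l$, then $f_1\wedge\dots\wedge f_s$ is consistent with $S$. It therefore suffices to recover $s$ arbitrary samples $T_1,\dots,T_s$, each consistent with one feature, within the total budget. This task is symmetric in the labels.

*Half-spaces and balls.* Here $d_p+d_n\ge sD$. A *system* is a choice of one head for each $T_l$. All systems have the same total length $N\le sD$. By Lemma 10, we can choose a system $\mathcal A^+$ whose heads begin with $\min(\tau,|(T_l)_{\mathcal P}|)$ positive examples, and a corresponding system $\mathcal A^-$ for negative examples.

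Suppose first that $\mathcal A^+$ has at most $d_n$ negative entries and that $\mathcal A^-$ has at most $d_p$ positive entries. Move from $\mathcal A^+$ to $\mathcal A^-$ by Lemma 10, changing one head at a time. The number of negative entries starts at or below $d_n$, ends at or above $N-d_p$, and changes by at most one at each step. Since $N-d_p\le d_n$, it visits the interval $[N-d_p,d_n]$. The system reached at that moment is within the budget, and by Lemma 9 it recovers all the samples.

Otherwise, we may assume by symmetry that $\mathcal A^+$ has more than $d_n$ negative entries. It then has fewer than $d_p$ positive entries. Call $T_l$ *small* if it has fewer than $\tau$ positive examples. We recover a small sample by listing its positive examples, all of which are in its head, and rejecting every other input. If the heads of the other $s'$ samples have at most $d_n$ negative entries in total, we use these heads and are done.

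If they have more, we shorten them from their ends until exactly $d_n$ negative entries remain, always retaining the first $\tau$ entries of each. Let $i\ge s'\tau$ be the number of positive entries that remain. Let $i_0\le(s-s')\tau$ be the number of examples listed for the small samples. The values of $q$ in Lemma 9 sum to

$$Q=s'D-i-d_n .$$

For any $0\le k\le Q$, that lemma recovers all the samples from $d_n$ negative examples, at most $i_0+i+2Q-k$ positive examples, and $k$ integers. Using $\tau\le D$, Equation 1 and $d_p+2d_n\ge a+2b$, we have

$$\begin{aligned}
i_0+i+2Q&=i_0+2s'D-i-2d_n\ \le\ s(2D-\tau)-2d_n\ \le\ d_p+\kappa^+,\\
i_0+i+Q&=i_0+s'D-d_n\ \le\ sD-d_n\ \le\ d_p .
\end{aligned}$$

Hence $k=\min(Q,\kappa^+)$ meets the budget.

The message has two parts. The first identifies the case used, the lengths of the lists, their $O(sn)$ entries, and the symbols of Lemma 9. It takes $O(sn\log(sn))$ bits. The second consists of at most $\kappa^+$ integers and has $O(L^{\kappa^+})$ possible values. When $\kappa\le0$ the second part is empty, and the construction works on all of $\mathbb R^n$.

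*Data-dependent balls.* A sample $T_l$ can be recovered from one example of each label. Keep the center of $h_l$, with label $y$, and the nearest example of $T_l$ with the opposite label. Output $y$ exactly at the points strictly closer to the center than that example, or everywhere if there is no such example.

If $b\ge s$, we treat all the samples in this way. Otherwise we treat $b$ of them in this way. For the remaining $s-b$, we use the scheme for arbitrary balls with a budget of $a-b$ examples of one label and none of the other. The two deficits of that problem are

$$2n(s-b)-(a-b)\qquad\text{and}\qquad(n+1)(s-b)-(a-b).$$

These are exactly the $\kappa$ and $\Delta$ of data-dependent balls, which completes the proof. ■

**Example 1** *For one half-plane ($n=2$, $s=1$), the minimal budgets with bounded messages are $(3,0)$, $(1,1)$ and $(0,3)$. The budget $(2,0)$ needs $\log_2L+O(1)$ message bits, although it keeps as many examples as $(1,1)$. The budget $(1,0)$ needs $\Theta(L)$ bits.*

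## 5. Discussion and Numerical Comparisons with Other Schemes

We return to the loss bounds that prompted the question. Let $\mathrm{er}_{\mathcal P}$ and $\mathrm{er}_{\mathcal N}$ be the error probabilities conditional on the two classes, and let $\zeta(i)=6\pi^{-2}(i+1)^{-2}$. Suppose that a consistent classifier is reconstructed from $i$ positive and $j$ negative examples of an i.i.d. training set. With a uniform prior on messages, Theorem 2 and Remark 3 of Hussain et al. (2007) give, with probability at least $1-\delta$,

$$\mathrm{er}_{\mathcal P}\le\frac1{m_p-i}\left[\ln\binom{m_p}{i}+\ln\binom{m_n}{j}+\ln\frac{|\mathcal M|}{\zeta(i)\zeta(j)\zeta(0)\delta}\right].$$

The same statement holds for $\mathrm{er}_{\mathcal N}$ with denominator $m_n-j$.

By our Theorem 2, the budget $(2sn,0)$ is available on $\mathbb R^n$ for all three families. For realizable training sets with $m_p\ge4sn$, we obtain, with absolute constants,

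$$\mathrm{er}_{\mathcal P}=O\!\left(\frac{sn\ln m_p+\ln(1/\delta)}{m_p}\right),\qquad \mathrm{er}_{\mathcal N}=O\!\left(\frac{sn\ln m_p+\ln(1/\delta)}{m_n}\right).$$

Neither numerator depends on $m_n$. Comparable rates follow from VC theory, so we do not present them as new rates. They show that the dependence on $m_n$ can be removed from the compression bound itself. Theorem 2 gives the exact price of keeping no negative example.

### 5.1 Setup

We take $n=10$ and $s=5$, and compare the optimal budgets with those of three earlier constructions.

- **Support vectors.** A maximum-margin half-space is determined by at most $n+1$ examples, of which up to $n$ may have either label. This gives the budget $(50,50)$.
- **Vertical decomposition.** Applied directly, it keeps $2D$ examples of one label per feature. This gives $(100,0)$ for half-spaces and $(110,0)$ for balls.
- **Centers and borders.** One example of each label per data-dependent ball gives $(5,5)$.

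### 5.2 Discussion of Results

Table 1 evaluates Theorem 2 for these parameters.

| $d_n$ | 0 | 1 | 3 | 5 | 20 | 40 |
|---|---|---|---|---|---|---|
| half-spaces | 95 (50) | 93 (49) | 89 (47) | 85 (45) | 55 (30) | 28 (10) |
| balls | 100 (55) | 98 (54) | 94 (52) | 90 (50) | 60 (35) | 30 (15) |
| data-dependent balls | 100 (55) | 81 (45) | 43 (25) | 5 (5) | 5 (4) | 4 (2) |

Table 1: The least $d_p$ for which bounded messages suffice. In parentheses is the least $d_p$ for which $O(\log L)$ message bits suffice.

For half-spaces, the smallest equal budget is $(32,32)$, against $(50,50)$ for support vectors. In general it is $\lceil s(2n-1)/3\rceil$ examples of each label. With one label only, the direct use of vertical decomposition exceeds the optimum by exactly $\tau$ examples per feature.

The last row shows how strongly the sparsity of the SCM depends on both labels. Its usual compression set has a size independent of the dimension. Every negative example withdrawn from the budget $(s,s)$ must be replaced by $2n-1$ positive examples. At $d_n=0$, knowing that the centers belong to the sample no longer saves anything.

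## 6. Conclusion

We have determined which budgets of positive and negative examples suffice to compress conjunctions of half-spaces, balls and data-dependent balls. There are three regimes, with bounded, logarithmic and linear message length in the precision $L$. Both boundaries are exact, and in the middle regime the optimal length is $\kappa\log_2L+O(1)$ bits.

Our results concern samples that a conjunction classifies without error, and our schemes start from such a conjunction. They generally return a classifier of a different form. The optimal budgets when training errors are allowed, or when the reconstruction must itself be a conjunction of $s$ features, are not settled here.

## References

Baruch Awerbuch and Robert Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

Shai Ben-David and Ami Litman. Combinatorial variability of Vapnik-Chervonenkis classes with applications to sample compression schemes. *Discrete Applied Mathematics*, 86(1):3–25, 1998.

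Shai Ben-David, Farnam Mansouri, Anay Mehrotra, and Manolis Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

Mark Braverman, Gillat Kol, Shay Moran, and Raghuvansh R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.

Yang Cai, Vineet Gupta, Yanchen Jiang, Christopher Liaw, Aranyak Mehta, Shay Moran, Grigoris Velegkas, Di Wang, and Manfred K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

Bernard Chazelle, Herbert Edelsbrunner, Leonidas J. Guibas, and Micha Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theoretical Computer Science*, 84(1):77–105, 1991.

Artem Chernikov, David Galvin, and Sergei Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. arXiv:1612.00908, 2016.

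Esther Ezra, Sariel Har-Peled, Haim Kaplan, and Micha Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913, 2017.

Sally Floyd and Manfred Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

Steve Hanneke, Anay Mehrotra, Grigoris Velegkas, and Manolis Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.

Zakria Hussain, François Laviolette, Mario Marchand, John Shawe-Taylor, Spencer Charles Brubaker, and Matthew D. Mullin. Revised loss bounds for the set covering machine and sample-compression loss bounds for imbalanced data. *Journal of Machine Learning Research*, 8:2533–2549, 2007.

Nick Littlestone and Manfred Warmuth. Relating data compression and learnability. Technical report, University of California Santa Cruz, 1986.

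Roi Livni and Pierre Simon. Honest compressions and their application to compression schemes. In *Proceedings of the 26th Conference on Learning Theory*, 2013.

Mario Marchand and John Shawe-Taylor. The set covering machine. *Journal of Machine Learning Research*, 3:723–746, 2002.

Peter McMullen and Egon Schulte. *Abstract Regular Polytopes*. Cambridge University Press, 2002.

Shay Moran and Amir Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.
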